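# Differentially Private Clipped-SGD: Tight Sample Complexity with Arbitrary Privacy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-Clipped-SGD with a fixed clipping level is known to reach a neighborhood of the solution of a smooth convex problem whose gradient noise has a bounded $\alpha$-th moment, $\alpha\in(1,2]$. One may hope to shrink this neighborhood by sharper privacy accounting, by hiding the intermediate iterates, or by correlating the privacy noise. We determine the limit of all these improvements for the one-pass method, up to logarithmic factors. Our lower bound allows any data-independent additive noise, any batch sizes and any step-sizes up to $1/L$, and it requires only the final output to be private. Mini-batching with independent Gaussian noise attains it. With the best clipping level, the error after $K$ samples is of order $(\sqrt d/(\varepsilon K))^{2(\alpha-1)/(3\alpha-1)}$. For bounded variance the exponent is $2/5$, whereas the minimax exponent is $1/2$.

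## 1 Introduction

Clipping the stochastic gradients limits the influence of any one sample. This protects SGD against heavy-tailed noise (Sadiev et al., 2023), and it lets additive noise provide Differential Privacy (DP) (Abadi et al., 2016). Vatan Khah et al. (2025) study both roles together. They prove high-probability bounds for DP-Clipped-SGD, run on fresh samples with an arbitrary fixed clipping level $\lambda$.

Their convex bound contains a clipping bias and a privacy term. The bias is now known to be unavoidable (Nekrasova et al., 2026). The privacy term is $\widetilde O(\lambda R\sqrt d/\varepsilon+LR^2d/\varepsilon^2)$, where $L$ is the smoothness constant and $R$ the initial distance to a solution. It does not decrease with the number of samples $K$, because the noise is calibrated by composition over all steps.

There are many ways to try to do better. Each sample is used once, so composition is unnecessary. One can release only the last iterate and use amplification by iteration (Feldman et al., 2018). One can also correlate the noise across steps (Kairouz et al., 2021), perturb the output, or vary the step-sizes and batches. For Lipschitz losses that need no clipping, such tools give the minimax rate in one pass (Feldman et al., 2020). This leads to the question:

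> *How accurate can DP-Clipped-SGD be with the best possible noise and an exact privacy analysis?*

**Our contribution.** We show that reaching error $\Delta$ requires
$$
K=\Omega\left(\frac{\sqrt d}{\varepsilon}\cdot\frac{\lambda R}{\Delta}\cdot\sqrt{\frac{LR^2}{\Delta}}\right)
$$
samples, whatever the joint law of the added noise. The first two factors are the usual cost of privacy for $\lambda$-Lipschitz losses. The third is an additional cost of the method.

The bound covers the last iterate and the standard averages. In the setting of Vatan Khah et al., with independent Gaussian noise and a private trajectory, we also prove it for the best iterate when $d\gtrsim\ln K$. A high-probability upper bound matches it up to logarithms.

## 2 Technical Preliminaries

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]$ over $\mathbb R^d$, starting from $x^0=0$. We write $\operatorname{clip}(v,\lambda)=\min\{1,\lambda/\|v\|\}v$.

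**Assumptions.** A distribution $\mathcal D$ is *admissible* if it satisfies the next two assumptions.

**Assumption 2.1.** The function $f$ is convex and $L$-smooth, and it attains its minimum $f^*$ at a point $x^\star$ with $\|x^\star\|\le R$.

**Assumption 2.2.** For all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.

The scale of the clipping bias is
$$b_\lambda=\sigma^\alpha/\max\{\lambda,\sigma\}^{\alpha-1}.$$

**Privacy and accuracy.** A dataset is a sequence of $K$ losses. Two datasets are adjacent if they differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P\{\mathcal M(S)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(S')\in E\}+\delta$$
for all adjacent $S,S'$ and all events $E$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/20$.

Call a loss *regular* if it is itself convex and $L$-smooth. Our lower bounds require privacy only on datasets of regular losses. They require accuracy only in the following sense.

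**Definition 2.3.** An output $\hat x$ is *$\Delta$-accurate* if $\mathbb P\{f(\hat x)-f^*\le\Delta\}\ge19/20$ for every admissible distribution of regular losses.

The upper bound needs regularity neither for privacy nor for accuracy.

## 3 Related Work

**Fixed clipping levels.** Koloskova et al. (2023a) characterize the clipping bias under bounded variance. Nekrasova et al. (2026, Theorems 5.4 and 5.5) show that the non-private convex neighborhood has order $\min\{Rb_\lambda,LR^2\}$. Our bias inequalities are versions of their lower bound that tolerate added noise, and we claim no novelty for this scale. The new result is the bound on the number of samples.

**Hidden iterates.** Amplification by iteration relies on non-expansive updates (Feldman et al., 2018; Altschuler and Talwar, 2022). Clipping preserves this property for generalized linear models (Song et al., 2021), but Asi et al. (2024, Appendix B) show that it can fail for other smooth convex losses. Lemma C.4 is a quantitative form of their observation. Annamalai (2024) defeats amplification with a non-convex loss that stores information in the iterate. Our datasets also store one bit in the iterate, using convex losses.

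**Correlated noise.** DP-FTRL and matrix mechanisms add noise that partly cancels over time (Kairouz et al., 2021; Denisov et al., 2022). Koloskova et al. (2023b) bound the resulting error through the noise accumulated over about $1/(\gamma L)$ steps. Lemma C.3 can be read as a converse: accuracy forces the noise to be small on this time scale.

**Optimal private rates.** Under a second-moment bound on the sample Lipschitz constants, the minimax privacy term has order $(\sqrt d/(\varepsilon K))^{1/2}$ (Lowy and Razaviyayn, 2023; Asi et al., 2024). Asi et al. nearly attain it for smooth losses in near-linear time, by privately limiting the number of clipped steps. Menart and Nikolov (2025) prove gradient-complexity lower bounds for non-smooth losses with private oracles, and for smooth losses with general private optimizers. To our knowledge, no earlier work determines the sample complexity of clipped SGD with hidden iterates and arbitrary noise.

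## 4 Main Results

We study the following family of methods.

> **Algorithm 1: DP-Clipped-SGD with general noise**
>
> **Input:** a level $\lambda$, step-sizes $\gamma_t\in(0,1/L]$, weights $w_t$, a partition of $\{1,\dots,K\}$ into non-empty batches $B_0,\dots,B_{T-1}$, and noise vectors $(\omega_0,\dots,\omega_T)$.
>
> For $t=0,\dots,T-1$:
> $$\hat g_t=\frac1{|B_t|}\sum_{i\in B_t}\operatorname{clip}(\nabla f_{\xi_i}(x^t),\lambda),\qquad x^{t+1}=x^t-\gamma_t(\hat g_t+\omega_t).$$
> **Output:** $\hat x=\sum_{t<T}w_t(x^{t+1}-x^t)+\omega_T$.

The noise vectors may have **any joint law** that is independent of the data. The other inputs are deterministic and may depend on all problem parameters. With $\Gamma=\sum_t\gamma_t$, we require
$$
0\le w_t\le1\ \text{ for all }t,\qquad w_t\ge\tfrac12\ \text{ on }\ H:=\{t:\gamma_0+\dots+\gamma_t\le\Gamma/2\}.
$$
This includes the last iterate, the step-weighted average, and the uniform average when the step-sizes do not increase. The recursion of Vatan Khah et al. is the case of unit batches, a constant step-size and i.i.d. Gaussian noise.

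**Lower bounds.** Below, $c>0$ is a sufficiently small absolute constant.

**Theorem 4.1 (Arbitrary noise, hidden iterates).** *Let $d\ge3$ and $\Delta\le cLR^2$. Suppose that the output of Algorithm 1 is $\Delta$-accurate. Then $Rb_\lambda\le400\Delta$. If also $\Delta\le c\lambda^2/L$ and the output is $(\varepsilon,\delta)$-DP on datasets of regular losses, then*
$$
K\ \ge\ c\,\frac{\sqrt d}{\varepsilon+\delta}\cdot\frac{\lambda R}{\Delta}\cdot\sqrt{\frac{LR^2}{\Delta}}.\tag{1}
$$

The hypothesis is the definition of DP itself, so no accounting method can circumvent (1). The next theorem treats the performance measure of Vatan Khah et al.

**Theorem 4.2 (Best iterate).** *Let $d\ge20\ln(4K)$ and $\Delta\le c\min\{LR^2,\lambda^2/L\}$. Let $\omega_t\sim\mathcal N(0,\sigma_t^2I_d)$ be independent, and let the trajectory $(x^0,\dots,x^T)$ be $(\varepsilon,\delta)$-DP on datasets of regular losses. If the best iterate is $\Delta$-accurate, then (1) holds and $Rb_\lambda\le1800\Delta\sqrt{\ln(4K)}$.*

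**Upper bound.** These bounds are attained without hiding any iterate or correlating the noise.

**Theorem 4.3.** *Let $\beta\in(0,1)$, $\Delta\le\min\{LR^2,\sigma^2/L\}$ and $Rb_\lambda\le2^{-13}\Delta$. There is an instance of Algorithm 1, with equal batches and i.i.d. Gaussian noise, with the following properties.*

1. *Its whole trajectory is $(\varepsilon,\delta)$-DP for arbitrary differentiable losses.*
2. *For every admissible distribution, $f(x^T)-f^*\le\Delta$ with probability at least $1-\beta$.*
3. *With $\ell=O(\ln\frac{2LR^2}{\beta\Delta})$, its number of samples is*
$$
K=O\left(\left(\ell+\frac{\sqrt{(d+\ell)\ln(1/\delta)}}{\varepsilon}\right)\frac{\lambda R}{\Delta}\sqrt{\frac{LR^2}{\Delta}}\right).
$$

**Corollary 4.4 (Sample complexity).** *Let $d\ge3$, $\delta\le\varepsilon$ and $\Delta\le c\min\{LR^2,\sigma^2/L\}$. If $Rb_\lambda>400\Delta$, no instance of Algorithm 1 with level $\lambda$ is $\Delta$-accurate. If $Rb_\lambda\le2^{-13}\Delta$, the least $K$ for which some instance is private and $\Delta$-accurate equals the right side of (1), up to constant and logarithmic factors. The minimum over all $\lambda$ is*
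$$
\widetilde\Theta_\alpha\left(\frac{\sqrt d}{\varepsilon}\left(\frac{\sigma R}{\Delta}\right)^{\frac\alpha{\alpha-1}}\sqrt{\frac{LR^2}{\Delta}}\right).
$$

*Proof.* The hypothesis gives $\Delta\le c\sigma R$. Thus $Rb_\lambda\le400\Delta$ forces $\lambda>\sigma$, and hence $\Delta\le c\lambda^2/L$. It also forces $\lambda\ge\sigma(\sigma R/(400\Delta))^{1/(\alpha-1)}$. Apply Theorems 4.1 and 4.3. ∎

Solving for $\Delta$, the best achievable error for large $K$ is
$$
\widetilde\Theta_\alpha\left((\sigma R)^{\frac{2\alpha}{3\alpha-1}}(LR^2)^{\frac{\alpha-1}{3\alpha-1}}\left(\frac{\sqrt d}{\varepsilon K}\right)^{\frac{2(\alpha-1)}{3\alpha-1}}\right).
$$

**Table 1.** The exponent $p$ in the error $K^{-p}$, with $\lambda$ tuned.

| Setting | $p$ | $\alpha=2$ |
|---|---|---|
| Vatan Khah et al., Corollary 4.2 | $0$ | $0$ |
| Their Theorem 4.1, with noise calibrated to one use per sample | $\frac{\alpha-1}{2\alpha}$ | $1/4$ |
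| **Best private instance of Algorithm 1 (upper and lower bound)** | $\frac{2(\alpha-1)}{3\alpha-1}$ | $2/5$ |
| No privacy (Sadiev et al., 2023) | $\frac{\alpha-1}{\alpha}$ | $1/2$ |

**Comparison with Feldman et al. (2020).** When all losses are promised to be $\lambda$-Lipschitz, their one-pass noisy SGD avoids the last factor in (1). The losses in our privacy argument have gradients of norm at most $\lambda+O(\sqrt{L\Delta/d})$. A slight excess over the clipping level is therefore enough to cause this factor.

**Consequence for DP-FTRL.** Choquette-Choo et al. (2024, Section 2.2) note that it is unknown whether DP-FTRL attains the optimal error in private stochastic convex optimization. Its unconstrained, momentum-free form with step-size at most $1/L$ is an instance of Algorithm 1, for every matrix factorization.

The proof of (1) uses accuracy only on deterministic $\lambda$-Lipschitz problems. Taking $L=\lambda/R$ and $\delta\le\varepsilon$, we obtain worst-case error
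$$\Omega\big(\lambda R\min\{1,(\sqrt d/(\varepsilon K))^{2/3}\}\big)$$
on smooth $\lambda$-Lipschitz losses. For $d=K$ and $\varepsilon=1$ this has order $K^{-1/3}$, while the optimum is $\widetilde O(K^{-1/2})$. For this form of DP-FTRL the answer is negative.

*Proof sketch of Theorem 4.1.* Measure time by the sum of the step-sizes. The method must run for time $\Omega(R^2/\Delta)$, which gives $\Omega(LR^2/\Delta)$ blocks of duration about $1/L$.

We first construct a valley whose walls slope along its axis. Time spent on the walls displaces the output, even if the noise that put the iterate there is later cancelled. Accuracy therefore forces the noise to move the iterate by only $O(\sqrt{\Delta/L})$ in a typical block, apart from a small fraction of the time. In a random plane, this is $O(\sqrt{\Delta/(Ld)})$.

If a block has too few samples, changing $O(1/\varepsilon)$ of them shifts the iterate by more than this amount. We then choose the later losses so that clipping pushes the two trajectories apart at a constant speed. The output reveals the change, which contradicts privacy.

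## 5 Conclusion

The optimal exponent of one-pass DP-Clipped-SGD on smooth convex problems is $2(\alpha-1)/(3\alpha-1)$. In the worst case, hidden iterates and correlated or non-Gaussian noise improve on plain mini-batching by at most logarithmic factors.

The lower bound concerns Algorithm 1, and other private methods can do better. It does not cover momentum, secret shuffling, repeated passes or varying clipping levels. The logarithmic gap remains, and we have not optimized the constants.

## A Notation and Auxiliary Facts

**Normalization.** We measure function values in units of $\Delta$, distances in units of $\sqrt{\Delta/L}$, gradients in units of $\sqrt{L\Delta}$, and step-sizes in units of $1/L$. Thus **$L=\Delta=1$ in all proofs**. The hypotheses for (1) become $R,\lambda\ge c^{-1/2}$, and (1) becomes
$$K\ge c\lambda R^2\sqrt d/(\varepsilon+\delta).$$

The *duration* of a set $J$ of steps is $\tau(J)=\sum_{t\in J}\gamma_t$. Starting from step $0$, we split the steps greedily into consecutive *blocks* of duration in $[1,2)$. The last block may be shorter.

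**Envelopes.** Let $F$ be convex and $G$-Lipschitz. Its Moreau envelope $f(x)=\min_p\{F(p)+\frac12\|x-p\|^2\}$ is convex and $1$-smooth. It has the same minimizers and minimum as $F$, and $F-G^2/2\le f\le F$. The minimizing point $p$ satisfies $\nabla f(x)=x-p\in\partial F(p)$, so $\|x-p\|\le G$.

The Huber function $h_g$ is the envelope of $g|\cdot|$. It satisfies $h_g'(s)=\operatorname{clip}(s,g)$ and $h_g(s)\ge g|s|-g^2/2$. For a closed convex set $C$, the function $h_g(\operatorname{dist}(x,C))$ is the envelope of $g\operatorname{dist}(x,C)$, so it is regular.

Clipping is non-expansive. So is a gradient step of size at most $1$ on a regular function.

**Privacy.** Let $P\ge Q$ be the probabilities of an event under two datasets that differ in $k$ positions. For an $(\varepsilon,\delta)$-DP mechanism,
$$P-Q\le k(\varepsilon+\delta).\tag{2}$$
For $k=1$ this follows from $Q\ge e^{-\varepsilon}(P-\delta)$. The general case follows by changing one position at a time. Moreover, $P\ge3/4$ and $Q\le1/4$ together imply $k\ge2$, because $e/4+1/20<3/4$.

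**Concentration.** For independent centered vectors with $\|Y_i\|\le M$ and $\sum_i\mathbb E\|Y_i\|^2\le v$, the Bernstein inequality in Hilbert space (Pinelis, 1994) gives
$$\mathbb P\Big\{\Big\|\sum_iY_i\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2v+2Mr/3}\Big).\tag{3}$$
For $Z\sim\mathcal N(0,I_n)$ and any fixed vector $a$,
$$\mathbb P\{\|Z\|>\sqrt n+\sqrt{2\ell}\}\le e^{-\ell},\qquad \mathbb P\{\|a+Z\|\le\sqrt n/2\}\le e^{-9n/64}.\tag{4}$$
The first bound is Gaussian concentration. The second combines Anderson's inequality with Lemma 1 of Laurent and Massart (2000).

## B Bounds for the Clipped Estimator

**Lemma B.1.** *Let $\mathbb EX=g$, $\mathbb E\|X-g\|^\alpha\le\sigma^\alpha$ and $\lambda\ge\sigma$. Put $\hat X=\operatorname{clip}(X,\lambda)$ and $\bar c=\mathbb E\min\{1,\lambda/\|X\|\}$. Then*
$$
\|\mathbb E\hat X-\bar cg\|\le b_\lambda,\qquad\mathbb E\|\hat X-\mathbb E\hat X\|^2\le2\lambda b_\lambda,\qquad\bar c\ge\frac12\min\Big\{1,\frac\lambda{\|g\|+2\sigma}\Big\}.
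$$

*Proof.* The function $\chi(v)=\min\{1,\lambda/\|v\|\}$ is $1/\lambda$-Lipschitz with values in $[0,1]$. Hence $|\chi(X)-\chi(g)|\le(\|X-g\|/\lambda)^{\alpha-1}$. The first claim follows from
$$\mathbb E\hat X-\bar cg=\mathbb E[(\chi(X)-\chi(g))(X-g)].$$
The variance is at most
$$\mathbb E\|\hat X-\operatorname{clip}(g,\lambda)\|^2\le\mathbb E\min\{2\lambda,\|X-g\|\}^2\le(2\lambda)^{2-\alpha}\sigma^\alpha\le 2\lambda b_\lambda.$$
Finally, $\|X\|\le\|g\|+2\sigma$ with probability at least $1/2$ by Markov's inequality. ∎

## C Missing Proofs: Lower Bound for Arbitrary Noise

Write
$$x^t=W_t-\sum_{s<t}\gamma_s\hat g_s,\qquad\hat x=\hat W-\sum_tw_t\gamma_t\hat g_t,$$
where $W_t$ and $\hat W$ are functions of the noise alone. Runs on different problems will share the same noise. We fix $A=10^7$ and take $c$ small enough in terms of $A$.

### C.1 Consequences of accuracy

**Lemma C.1.** *Let $R\ge8$. If the output is $1$-accurate, then $Rb_\lambda\le400\sqrt k$ with $k=1$. If the best iterate is $1$-accurate and $d\ge20\ln(4K)$, the same holds with $k=\lceil13\ln(4K)\rceil$.*

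*Proof.* Suppose that $Rb_\lambda>400\sqrt k$. Put $\Lambda=\max\{\lambda,\sigma\}$, $g=4/R$ and $p=g\sqrt k/\Lambda$. Since $b_\lambda\le\Lambda$, we have $p<1/100$. For $u\in\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$, draw a loss as follows.

- With probability $1-p$, it is $\phi(x)=h_{4g}((\|x\|-R/2)_+)$.
- With probability $p$, it is $-(2+\sqrt k\langle u,v\rangle)\Lambda\langle v,x\rangle$, where $v$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$.

The population loss is $f_u=(1-p)\phi-g\langle u,\cdot\rangle$. Its minimizer has norm $R/2+g/(1-p)\le R$. The central $\alpha$-th moment of the gradient is at most
$$2^\alpha\big((4g)^\alpha+p(3\Lambda)^\alpha\big)\le100g\sqrt k\,\Lambda^{\alpha-1}<\sigma^\alpha.$$
So the distribution is admissible. The linear losses have clipped gradient $-\lambda v$, and therefore the law of the whole run does not depend on $u$.

We have $f_u^*\le f_u(Ru/2)=-2$ and $(1-p)\phi(x)\ge(2g\|x\|-5)_+$. A point with error at most $1$ thus satisfies
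$$g\langle u,x\rangle\ge1+(2g\|x\|-5)_+\ge\tfrac25g\|x\|.$$
For fixed $x$ and uniform $u$, this has probability at most $1/2$ by symmetry, and at most $e^{-0.08k}$ by Hoeffding's inequality. In the best-iterate case, a union bound over $T+1\le2K$ iterates again gives at most $1/2$. Both cases contradict accuracy. ∎

For the rest of this appendix, assume all hypotheses of Theorem 4.1.

**Lemma C.2.** $\Gamma\ge R^2/8$.

*Proof.* Use the deterministic losses $h_g(x_1\mp R)$ with $g=4/R$. Error at most $1$ forces $|\hat x_1\mp R|\le R/2$. With positive probability both runs succeed, and their outputs then differ by at least $R$. The outputs always differ by at most $2g\Gamma$. ∎

Put $\rho=\sqrt\Gamma$, so that $\rho\ge A+1$. Write $x=(x_1,x^\perp)$. The next lemma extracts the structure of the noise from accuracy alone.

**Lemma C.3.** *There are vectors $U_t,V_t\in e_1^\perp$, depending only on the noise, such that*
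$$W_t^\perp=U_t+\sum_{s<t}\gamma_sV_s,\qquad\|V_t\|\le1,$$
*and, with probability at least $17/20$,*
$$\|\hat W\|\le3\rho,\qquad\tau\{t\in H:\|U_t\|>40A\}\le24\Gamma/A.\tag{5}$$

*Proof.* We run the method on three deterministic losses: $h_{1/\rho}(\|x\|)$ and the envelopes $f_\pm$ of
$$F_\pm(x)=\max\{|x_1|/\rho,\ \pm Ax_1/\rho+\|x^\perp\|\}.$$
All three have minimum $0$ at the origin. They are $\sqrt2$-Lipschitz, so clipping is inactive. Let $x^t$ be the run on $f_+$, and set
$$U_t=(x^t)^\perp,\qquad V_t=(\nabla f_+(x^t))^\perp.$$
This gives the decomposition. We prove (5) on the event that all three runs succeed.

Success of the first run gives $\|\hat x\|\le2\rho$. Hence $\|\hat W\|\le2\rho+\Gamma/\rho=3\rho$.

For the run on $f_+$, let $\pi_t=\rho\,\partial_1f_+(x^t)\in[-1,A]$. Success gives $F_+(\hat x)\le2$, so $|\hat x_1|\le2\rho$. Therefore
$$\sum_tw_t\gamma_t\pi_t=\rho(\hat W_1-\hat x_1)\le5\Gamma.$$
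Since $(\pi_t)_+\le\pi_t+1$ and $w_t\ge1/2$ on $H$, we get
$$\sum_{t\in H}\gamma_t(\pi_t)_+\le12\Gamma,\qquad\text{and so}\qquad x_1^t\ge W_{t,1}-12\rho\quad(t\in H).\tag{6}$$

The difference of the two pieces of $F_+$ is
$$\psi(x)=\|x^\perp\|+(Ax_1-|x_1|)/\rho,$$
which is $\sqrt2$-Lipschitz. If $\psi(x^t)>2$, then $\psi>0$ at the minimizing point in the definition of $f_+(x^t)$. Only the second piece is active there, so $\pi_t=A$. By (6), we conclude that $\psi(x^t)\le2$ for all $t\in H$ outside a set of duration at most $12\Gamma/A$.

For such $t$ we have $x_1^t\le2\rho$, and (6) gives $W_{t,1}\le14\rho$. The mirror argument for $f_-$ gives $W_{t,1}\ge-14\rho$ outside another set of duration at most $12\Gamma/A$. For $t\in H$ outside both sets, (6) yields $x^t_1\ge-26\rho$. Then $\psi(x^t)\le2$ gives $\|U_t\|\le2+26(A+1)\le40A$. ∎

### C.2 A convex loss that separates two trajectories

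**Lemma C.4.** *Let $v$ be a unit vector in $\mathbb R^2$ and $0<\kappa\le\lambda/6$. Let $p_\pm\in\mathbb R^2$ satisfy $D:=\langle p_+-p_-,v\rangle\ge24\kappa$. There are a regular loss $\varphi$ on $\mathbb R^2$ and vectors $q_\pm$ such that:*

1. $\langle q_+-q_-,v\rangle=-\kappa$;
2. *$\operatorname{clip}(\nabla\varphi(x),\lambda)=q_\pm$ whenever $\|x-p_\pm\|\le D/8$;*
3. *$\|\operatorname{clip}(\nabla\varphi(x),\lambda)-q_\pm\|\le6\kappa$ and $\|\nabla\varphi(x)\|\le\lambda+6\kappa$ for all $x$.*

*Proof.* Choose a unit vector $v'\perp v$ with $\langle p_+-p_-,v'\rangle\ge0$. Let $u_\theta=v\cos\theta+v'\sin\theta$, with $\theta$ in degrees. Then $u_{30}\perp u_{120}$ and $2u_{60}=\sqrt3u_{30}+u_{120}$. Set
$$\lambda'=\sqrt{\lambda^2-\kappa^2},\qquad q_\pm=\lambda'u_{30}\pm\kappa u_{120},\qquad\eta=\frac{2\sqrt3\,\kappa}{\lambda'-\sqrt3\,\kappa}\in(0,1).$$
Both $q_\pm$ have norm $\lambda$, and claim 1 holds. With $\kappa'=(2+\eta)\kappa\le3\kappa$, we have $\eta\lambda'=\sqrt3\kappa'$. Hence
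$$(1+\eta)q_+-q_-=2\kappa'u_{60}.$$

Let $\bar p=(p_++p_-)/2$ and define
$$\varphi(x)=\langle q_-+\kappa'u_{60},x\rangle+h_{\kappa'}(\langle u_{60},x-\bar p\rangle).$$
Its gradient lies on the segment from $q_-$ to $(1+\eta)q_+$. This segment has length at most $6\kappa$, and its endpoints clip to $q_-$ and $q_+$. This proves claim 3.

Finally, $\langle u_{60},p_+-p_-\rangle\ge D/2$. If $\|x-p_\pm\|\le D/8$, then $\pm\langle u_{60},x-\bar p\rangle\ge D/8\ge\kappa'$. The gradient is then the corresponding endpoint, which proves claim 2. ∎

### C.3 Proof of Theorem 4.1

The bias claim is Lemma C.1. To prove (1), put
$$a=A^2/\sqrt d,\qquad\kappa=100a.$$
By the choice of $c$, we have $\lambda\ge12\kappa$.

**Step 1: choice of a plane and a block.** Consider the first $m=\lfloor\Gamma/8\rfloor\ge\Gamma/10$ blocks. Their total duration is at most $\Gamma/4$. At least $m/2$ of them contain at most $2K/m$ samples. Call these blocks *light*.

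Let $\Pi$ be the orthogonal projection onto a uniformly random plane in $e_1^\perp$, independent of the noise. For every fixed $u$,
$$\mathbb E\|\Pi u\|\le\sqrt{2/(d-1)}\,\|u\|\le2\|u\|/\sqrt d.$$
Define
$$n_t=\|\Pi V_t\|/a+\mathbf 1\{\|\Pi U_t\|>a\}.$$
For noise satisfying (5), Markov's inequality gives
$$\mathbb E_\Pi\sum_{t\in H}\gamma_tn_t\le\frac\Gamma2\Big(\frac2{A^2}+\frac{80}A\Big)+\frac{24\Gamma}A\le\frac{65\Gamma}A.$$

Call one of the $m$ blocks *calm* if every interval of steps $J\subseteq H$ containing it satisfies
$$\sum_{t\in J}\gamma_tn_t\le\tau(J)/100.\tag{7}$$
Cover the remaining blocks by intervals violating (7), and pass to a minimal subfamily with the same union. Each step lies in at most two intervals of this subfamily, and each block has duration at least $1$. Hence at most $200\sum_{t\in H}\gamma_tn_t$ blocks are not calm.

Now pick a light block uniformly at random. For noise satisfying (5), it fails to be calm with probability at most $200\cdot65\cdot20/A=0.026$. Also, $\|\Pi\hat W\|>a\Gamma$ with probability at most $6/(A^2\rho)<0.001$.

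By averaging, we can fix a plane and a light block $[s,s')$ for which the noise event
$$\mathcal G=\{[s,s')\text{ is calm and }\|\Pi\hat W\|\le a\Gamma\}$$
has probability at least $3/4$. Fix a unit vector $v$ in this plane.

**Step 2: two datasets.** Give each sample in $B_t$ the weight $\gamma_t/|B_t|$. The block contains $N\le2K/m$ samples, of total weight at least $1$. Its
$$k=\lceil12\kappa N/\lambda\rceil\le N$$
heaviest samples have total weight $\Sigma\ge12\kappa/\lambda$. Define datasets $S_+$ and $S_-$ as follows.

- Before step $s$, every loss is $h_a(\|\Pi x\|)$.
- In the block, the $k$ heaviest samples have loss $\mp(12\kappa/\Sigma)\langle v,x\rangle$, which is not clipped. The others have loss zero. Let $q_\pm^t$ be the resulting constant values of $\hat g_t$.
- At each step $t\ge s'$ in $H$, every loss is $\varphi_t(\Pi x)$. Here $\varphi_t$ and $q_\pm^t$ come from Lemma C.4, applied to the reference points $p^t_\pm=-\sum_{r=s}^{t-1}\gamma_rq^r_\pm$.
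- After $H$, every loss is zero.

We have $p^{s'}_\pm=\pm12\kappa v$. Claim 1 of the lemma gives, inductively,
$$D_t:=\langle p_+^t-p_-^t,v\rangle=24\kappa+\kappa\,\tau[s',t),$$
so the lemma applies at each step. The two datasets are deterministic, consist of regular losses, and differ in $k$ positions.

Fix either dataset and a noise realization in $\mathcal G$. Put $y^t=\Pi x^t-\Pi U_t$. By Lemma C.3,
$$y^0=0,\qquad y^{t+1}=y^t+\gamma_t(\Pi V_t-\hat g_t).$$

**Step 3: before the block.** For $t<s$ we have $\hat g_t=\operatorname{clip}(y^t+\Pi U_t,a)$. In particular, $\|y^{t+1}\|\le\|y^t\|+a\gamma_t(1+n_t)$.

Suppose that $\|y^t\|>2a$. If $\|\Pi U_t\|\le a$, then $\hat g_t$ has norm $a$ and makes an angle of at most $30^\circ$ with $y^t$. Thus
$$\|y^t-\gamma_t\hat g_t\|^2\le\|y^t\|^2-\sqrt3a\gamma_t\|y^t\|+a^2\gamma_t^2\le(\|y^t\|-a\gamma_t/2)^2.$$
If $\|\Pi U_t\|>a$, the indicator in $n_t$ equals $1$. In both cases,
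$$\|y^{t+1}\|\le\|y^t\|+a\gamma_t(3n_t-1)/2.$$

Let $r\le s$ be the last index with $\|y^r\|\le2a$. Summing from $r$ and using (7) on $[r,s')$ gives
$$\|y^s\|\le\frac72a+\frac{3a}{200}\big(\tau[r,s)+2\big)-\frac a2\tau[r,s)\le4a.$$

**Step 4: tracking the reference points.** We claim that
$$\|\hat g_t-q_\pm^t\|\le6\kappa\,\mathbf 1\{\|\Pi U_t\|>a\}\qquad(t\in H,\ t\ge s).\tag{8}$$
Inside the block the left side is zero. Let $t\ge s'$, and assume (8) for the earlier steps. By Step 3 and (7) on $[s,t)$,
$$\|y^t-p^t_\pm\|\le4a+6\kappa\sum_{r=s}^{t-1}\gamma_rn_r\le4a+0.06\kappa\big(2+\tau[s',t)\big)\le D_t/8-a.$$
If $\|\Pi U_t\|\le a$, then $\|\Pi x^t-p_\pm^t\|\le D_t/8$, and claim 2 of Lemma C.4 gives $\hat g_t=q_\pm^t$. Otherwise claim 3 applies. This proves (8).

**Step 5: the output identifies the dataset.** Define the deterministic numbers
$$o_\pm=-\sum_{t\in H,\,t\ge s}w_t\gamma_t\langle q^t_\pm,v\rangle.$$
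The block contributes a non-negative amount to $o_+-o_-$. The later steps of $H$ have duration at least $\Gamma/4-1\ge\Gamma/5$ and weights at least $1/2$. Hence $o_+-o_-\ge\kappa\Gamma/10$.

On $\mathcal G$, inequality (8) and inequality (7) with $J=H$ give
$$|\langle\hat x,v\rangle-o_\pm|\le\|\Pi\hat W\|+a\,\tau[0,s)+6\kappa\sum_{t\in H}\gamma_tn_t\le\tfrac54a\Gamma+0.03\kappa\Gamma<\frac{\kappa\Gamma}{20}.$$
So the event $\{\langle\hat x,v\rangle>(o_++o_-)/2\}$ has probability at least $3/4$ under $S_+$ and at most $1/4$ under $S_-$.

By the privacy facts of Appendix A, $k\ge2$ and $k(\varepsilon+\delta)\ge1/2$. Since $k\ge2$, its definition gives $k\le24\kappa N/\lambda$. Using Lemma C.2, we conclude that
$$K\ge\frac{mN}2\ge\frac{R^2}{160}\cdot\frac{\lambda}{48\kappa(\varepsilon+\delta)}\ge\frac{c\lambda R^2\sqrt d}{\varepsilon+\delta}.\qquad∎$$

## D Missing Proofs: Lower Bound for the Best Iterate

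We prove Theorem 4.2. The bias claim follows from Lemma C.1, so it remains to prove (1).

**Noise at each step.** Take all losses zero except one in $B_t$, which equals $\pm\lambda x_1$. Put $\mu=\lambda/(|B_t|\sigma_t)$. The event $\{x_1^{t+1}<x_1^t\}$ has probability $\Phi(\pm\mu)$, where $\Phi$ is the standard normal distribution function. The two datasets are adjacent and $\Phi(1)>3/4$, so $\mu\le1$. Then (2) gives $\mu/2\le\Phi(\mu)-\Phi(-\mu)\le\varepsilon+\delta$. Therefore
$$|B_t|\,\sigma_t\ge\frac{\lambda}{2(\varepsilon+\delta)}.\tag{9}$$

**The problems.** Write $x=(y,z)$, with dimensions $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Let $F_0$ be the distance to $\{(y,0):\|y\|\le R\}$. For a unit vector $u$ in the $y$-space, put
$$F_u(x)=\max\{F_0(x),\ 8\|x-Ru\|/R\}.$$
Both functions are $1$-Lipschitz. Since $8\|x-Ru\|/R\le16+F_0(x)/2$, we have $0\le F_u-F_0\le16$, and $F_u=F_0$ wherever $F_0\ge32$.

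Their envelopes therefore satisfy $0\le f_u-f_0\le16$, and $\nabla f_u=\nabla f_0$ wherever $\|z\|>33$. Error at most $1$ on $f_u$ forces $\|x-Ru\|\le R/4$.

Let $x^t=(y^t,z^t)$ and $x_u^t$ be the runs on $f_0$ and $f_u$, with the same noise. Clipping is inactive in both. Call $t$ a *visit* if $\|z^t\|\le33$. At any other step, both runs take a gradient step on $f_u$, so their distance does not increase. At a visit, convexity gives
$$\langle\nabla f_u(x_u^t)-\nabla f_0(x^t),x_u^t-x^t\rangle\ge(f_u-f_0)(x_u^t)-(f_u-f_0)(x^t)\ge-16.$$
The squared distance then grows by at most $32\gamma_t+4\gamma_t^2\le36\gamma_t$.

**Three events.** Draw $u$ uniformly from the unit sphere of the $y$-space, and consider the following events.

1. Some $x_u^t$ is within $R/4$ of $Ru$. This fails with probability at most $1/20$.
2. No $x^t$ is within $R/2$ of $Ru$. The run $x^t$ is independent of $u$, and a spherical cap of angle $30^\circ$ has measure at most $e^{-3d_1/8}$. So this fails with probability at most $2Ke^{-3d_1/8}\le1/16$.
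3. For every step $t$ outside the first block, with $s$ the start of the preceding block,
$$\Big\|z^s-\sum_{r=s}^{t-1}\gamma_r\omega_r^{z}\Big\|^2>\frac{d_2}4\sum_{r=s}^{t-1}\gamma_r^2\sigma_r^2,\tag{10}$$
where $\omega_r^z$ is the $z$-part of $\omega_r$. By (4), conditionally on $z^s$, this fails with probability at most $Ke^{-9d_2/64}\le1/4$.

Fix an outcome in which all three events hold. By the first two, the runs reach distance $R/4$, so the visits have duration at least $R^2/576$. Hence at least $R^2/1152-1$ blocks are immediately followed by a block containing a visit.

For such a block and visit, the vector on the left of (10) has norm at most $33+\tau[s,t)\le37$. Thus $\gamma_r\sigma_r\le105/\sqrt d$ for every step $r$ of the block. By (9),
$$|B_r|\ge\frac{\gamma_r\lambda\sqrt d}{210(\varepsilon+\delta)}.$$
Each of these blocks has duration at least $1$. Summing over their steps proves (1). ∎

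## E Missing Proofs: Upper Bound

We prove Theorem 4.3. Disjoint private mini-batches are standard; see, for example, Lowy and Razaviyayn (2023). The comparison between consecutive phases follows the idea of Jain et al. (2019). The induction that keeps the iterates in a ball follows Sadiev et al. (2023).

**Parameters.** After normalization, $R,\sigma\ge1$ and $b:=b_\lambda\le2^{-13}/R$. This implies $\lambda\ge4\sigma$.

Let $I$ be the least integer with $2^I\ge2^{27}R^2$, and put $\gamma=2^{10-I}R^2\le2^{-17}$. For $i=0,\dots,I$, phase $i$ consists of $2^{I-i}$ steps of size $\gamma4^{-i}$. It has duration $2^{10}R^28^{-i}$, and $T<2^{29}R^2$. Set
$$\ell=\ln\frac{5T}\beta,\qquad\nu=\frac{4\sqrt{\ln(2/\delta)}}{\varepsilon},\qquad B=\Big\lceil\lambda\big(6\ell+\nu(\sqrt d+\sqrt{2\ell})\big)\Big\rceil.$$
Use batches of size $B$ and independent $\omega_t\sim\mathcal N(0,(\nu\lambda/B)^2I_d)$ for $t<T$. Output $x^T$. Then $K=TB$ has the stated order.

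**Privacy.** Each sample enters one step, with sensitivity $2\lambda/B$. That step is $(\varepsilon,\delta)$-DP by the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). Given the other samples, the later steps are post-processing.

**Concentration.** Let $m_t$ be the conditional mean of $\hat g_t$ given the past, and put $\zeta_t=\hat g_t-m_t+\omega_t$. By Lemma B.1, $\|m_t-\bar c_t\nabla f(x^t)\|\le b$, where $\bar c_t$ is the mean clipping factor at $x^t$.

Each centered clipped gradient has norm at most $2\lambda$ and second moment at most $2\lambda b\le2\lambda$. By (3) and (4), with probability at least $1-3Te^{-\ell}$ we have $\|\zeta_t\|\le2$ for all $t$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ also gives
$$\mathbb E[e^{\langle v,\zeta_t\rangle}\mid\text{past}]\le e^{\|v\|^2/\ell}\qquad\text{for }\|v\|\le\ell.\tag{11}$$

Consider the $T+1$ pairs $(s,u)$ given by $(0,x^\star)$ and $(s,x^s)$, $0\le s<T$. If $s$ is in phase $j$, put $\rho=R4^{-j}$. Summing the geometric series gives
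$$\|x^s-u\|\le\rho,\qquad b\sum_{t\ge s}\gamma_t\le\rho/4,\qquad\sum_{t\ge s}\gamma_t^2\le\rho^2/64.\tag{12}$$
Define the martingale
$$M_k=-2\sum_{t=s}^{k-1}\gamma_t\langle\zeta_t,x^t-u\rangle\,\mathbf 1\{\|x^t-u\|\le2\rho\}.$$
The increments of $\ell M_k/\rho^2$ have the form $\langle v_t,\zeta_t\rangle$, where $\|v_t\|\le4\ell\gamma_t/\rho\le\ell/2$ and $\sum_t\|v_t\|^2/\ell\le\ell/4$. By (11) and the maximal inequality for non-negative supermartingales,
$$\mathbb P\{\max_kM_k>\tfrac54\rho^2\}\le e^{-\ell}.$$
With probability at least $1-\beta$, the bounds on $\zeta_t$ and on all $T+1$ martingales hold together. We work on this event.

**A bound along excursions.** Suppose that $f(u)-f^*\le1$ and $f(x^t)\ge f(u)$ for $s\le t<k$. We claim that
$$\|x^k-u\|^2+\sum_{t=s}^{k-1}\gamma_t\bar c_t\big(f(x^t)-f(u)\big)<4\rho^2.\tag{13}$$
Since $\|\nabla f\|^2\le2(f-f^*)$,
$$\|m_t+\zeta_t\|^2\le(\bar c_t\|\nabla f(x^t)\|+3)^2\le4\bar c_t\big(f(x^t)-f(u)\big)+22.$$
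If $\|x^t-u\|\le2\rho$, then convexity and $\gamma_t\le1/4$ give
$$\|x^{t+1}-u\|^2\le\|x^t-u\|^2-\gamma_t\bar c_t\big(f(x^t)-f(u)\big)+4\rho b\gamma_t+22\gamma_t^2+M_{t+1}-M_t.$$
Summing and using (12) bounds the left side of (13) by $(1+1+\frac{22}{64}+\frac54)\rho^2<4\rho^2$. This keeps the next iterate within $2\rho$ of $u$, so (13) follows by induction.

We also need a lower bound on the summands. Suppose that $f(u)-f^*\le1$ and $y=f(x^t)-f(u)\ge y_0$, where $0<y_0\le1$. Lemma B.1 gives
$$\bar c_ty\ge\frac y2\min\Big\{1,\frac\lambda{\sqrt{2+2y}+2\sigma}\Big\}\ge\frac{y_0}2,\tag{14}$$
because the middle expression increases with $y$ and $\lambda\ge2+2\sigma$.

**Induction over phases.** We show that phase $i$ contains a step $t$ with
$$f(x^t)-f^*\le a_i:=\tfrac14(1-2^{-i-1}).$$
If this fails for $i=0$, take $(s,u)=(0,x^\star)$. By (14), phase $0$ contributes at least $2^{10}R^2/16>4R^2$ to (13), a contradiction.

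For $i\ge1$, let $s$ be the last step of phase $i-1$ with error at most $a_{i-1}$, and let $u=x^s$. If the claim fails in phase $i$, then $f(x^t)\ge f(u)$ from $s$ to the end of that phase. Throughout phase $i$, the difference exceeds $a_i-a_{i-1}=2^{-i-3}$. By (14), this phase contributes at least
$$2^{10}R^28^{-i}\cdot2^{-i-4}=4\big(R4^{-(i-1)}\big)^2$$
to (13), again a contradiction.

The last phase consists of the single step $T-1$, so $f(x^{T-1})-f^*\le1/4$. Hence $\|\nabla f(x^{T-1})\|\le1$ and $\|x^T-x^{T-1}\|\le4\gamma$. Smoothness now gives $f(x^T)-f^*\le\frac14+4\gamma+8\gamma^2\le1$. ∎
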